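# THE NUMBER OF STABLE ORDERINGS OF THE PARAMETERS IN RICHARDSON'S METHOD

Claude

*Autonomous unpublished manuscript*

THE orderings of the $n$ Chebyshev parameters of Richardson's method are counted, with errors measured in the worst case over a spectral interval of condition number $1/\xi$. Let $K\ge1$ and $\nu=\min(n,K/\sqrt\xi)$. For $C\ln\nu\le K\le c\sqrt\nu$, the proportion of orderings that amplify errors by at most $e^K$ is $\exp(-\Theta(nK^{-2}\ln^3(\nu/K^2)))$. The proportion that give the least possible final response to errors in the right side is $\exp(-(\Lambda+o(1))\ln^2n)$, where $\Lambda$ is a persistence constant of the Brownian sheet.

All $n!$ orderings of the Chebyshev parameters lead to the same result in exact arithmetic, but many of them are useless on a computer [1, 2]. Stable orderings were found by Lebedev and Finogenov [3, 4] and by Nikolaev and Samarskii [1]. The estimates for $n=2^p$ were sharpened in [5], and several other rules were compared numerically in [6].

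Each of these works examines a few particular orderings. Here we ask how many orderings have the two properties singled out in [1]: stability at all intermediate levels, and equality in the unimprovable estimate at the last level. We know of no earlier count of either kind.

The first answer has the form of Talagrand's small ball theorem [7], which states that $-\ln\mathbf P(\sup|W|\le\varepsilon)$ is of order $\varepsilon^{-2}\ln^3(1/\varepsilon)$ for the Brownian sheet $W$ on the unit square. It does not follow from that theorem by Gaussian approximation, whose exceptional probabilities are much too large. Our proof works directly with permutations, and it reaches the logarithmic scale of Beck's theorem on partial products [8]. The Riesz products in it are an idea of Halász [9]; see also [10].

The second answer depends on the probability that the sheet stays below a level [11, 12]. Christo and Michelen [13] related the comparability of random permutations in the Bruhat order to the same Gaussian problem.

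The results are formulated in Section 1. Section 2 constructs a large family of stable orderings, and Section 3 shows that there cannot be many more. Section 4 treats the last level.

## 1. Formulation of the problem

**1.** Let $A$ and $B$ be self-adjoint positive definite operators with $\gamma_1B\le A\le\gamma_2B$, and let $\xi=\gamma_1/\gamma_2\in(0,1)$. An *ordering* is a permutation $\beta_1,\dots,\beta_n$ of the angles $\varphi_j=(2j-1)\pi/2n$. It defines the scheme

$$B\frac{u_k-u_{k-1}}{\tau_k}+Au_{k-1}=f,\qquad \frac1{\tau_k}=\frac{\gamma_2+\gamma_1}2-\frac{\gamma_2-\gamma_1}2\cos\beta_k .$$

An error passes from level $j$ to level $k$ through the operator $T_{k,j}=\prod_{i=j+1}^k(E-\tau_iB^{-1/2}AB^{-1/2})$, where $E$ is the identity. Its norm is always understood as the largest over all admissible $A$, $B$:

$$\|T_{k,j}\|=\max_{0\le\theta\le\pi}\prod_{i=j+1}^k\frac{|\cos\theta-\cos\beta_i|}{\cosh\eta-\cos\beta_i},\qquad \eta=\ln\frac{1+\sqrt\xi}{1-\sqrt\xi}\ge2\sqrt\xi. \tag{1.1}$$

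In particular, $\|T_{n,0}\|=q_n=1/\cosh n\eta$.

*Definition.* The *stability constant* of an ordering is $S=\max_k\sum_{j=0}^k\|T_{k,j}\|$.

The least constants $C_1,C_2,C_3$ in the definition of stability in [1], for unperturbed operators, satisfy $\max(C_1,\gamma_1C_2,C_3)\le S\le C_1+C_3$. For $n=2^p$, Theorem 1 of [1] gives an ordering with $S=O(\xi^{-3})$.

### Theorem 1

There are absolute constants $c,C>0$ with the following property. Let $K\ge1$, $\nu=\min(n,K/\sqrt\xi)$ and

$$C\ln\nu\le K\le c\sqrt\nu. \tag{1.2}$$

Then the proportion $P$ of orderings with $S\le e^K$ satisfies

$$\exp\Bigl(-C\frac n{K^2}\ln^3\frac\nu{K^2}\Bigr)\le P\le\exp\Bigl(-c\frac n{K^2}\ln^3\frac\nu{K^2}\Bigr). \tag{1.3}$$

The upper estimate holds even for the orderings with $\max_{j,k}\|T_{k,j}\|\le e^K$. The lower estimate holds even for those with

$$\|T_{k,j}\|\le\exp\bigl(K/2-(k-j)\sqrt\xi\bigr),\qquad 0\le j\le k\le n. \tag{1.4}$$

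Taking $K=\alpha\ln(1/\xi)$, we obtain the count for polynomial stability.

### Corollary

Let $\alpha$ exceed a sufficiently large absolute constant, let $\xi\le\xi_0(\alpha)$, and let $n\ge\xi^{-1/2}$. Then the proportion of orderings with $S\le\xi^{-\alpha}$ is $\xi^{\Theta(n/\alpha^2)}$. If also $n\le1/\xi$, their number is $(n!)^{1-\Theta(1/\alpha^2)}$.

**2.** The final response to errors in the right side is $\sum_{j=1}^n\tau_j\|T_{n,j}\|$. If every norm is replaced by the value of the product (1.1) at $\theta=0$, this sum telescopes to $(1-q_n)/\gamma_1$. Thus

$$\sum_{j=1}^n\tau_j\|T_{n,j}\|\ge\frac{1-q_n}{\gamma_1}. \tag{1.5}$$

We call an ordering *exact* if equality holds, that is, if every $T_{n,j}$ attains its norm at $\theta=0$. This property does not depend on $\xi$. The ordering of [1] is stated there to be exact for $n=2^p$, and exactness was observed numerically for other $n$.

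Let $\Omega(a,a')$ be the centred stationary Gaussian field with covariance $\exp(-|\Delta a|/2-|\Delta a'|/2)$. It is the normalized Brownian sheet in logarithmic coordinates. Put

$$\Lambda=-\lim_{T\to\infty}T^{-2}\ln\mathbf P\bigl(\Omega\le0\text{ on }[0,T]^2\bigr).$$

The limit exists and $0<\Lambda<\infty$; see [11, 12] and Lemma 2.

### Theorem 2

The proportion of exact orderings is $\exp(-(\Lambda+o(1))\ln^2n)$ as $n\to\infty$.

So, under the conditions of the Corollary, all but an exponentially small part of the exact orderings have $S>\xi^{-\alpha}$.

*Note.* We do not compute $\Lambda$ or the constants in (1.3), and no lower estimate is asserted outside the range (1.2).

**3.** A uniformly random ordering is obtained by giving the angles $\varphi_j$ independent uniform *times* $t_j\in[0,1]$ and sorting by time. For an interval $I$, let $\Phi_I$ be the set of angles whose times lie in $I$. For $y\ge0$ put

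$$v_y(\theta,\varphi)=\ln|2\cos(\theta+iy)-2\cos\varphi|-y=-2\sum_{k\ge1}\frac{e^{-ky}}k\cos k\theta\cos k\varphi,\qquad v=v_0 .$$

The function $v_y+y$ increases with $y$, since

$$|\cos(\theta+iy)-\cos\varphi|^2=(\cosh y-\cos(\theta-\varphi))(\cosh y-\cos(\theta+\varphi)).$$

By the maximum principle, $\|\Phi\|_y=\max_\theta|\sum_{\varphi\in\Phi}v_y(\theta,\varphi)|$ does not increase with $y$. For the set of all the angles, the sum equals $\ln|1+e^{2in(\theta+iy)}|$.

Below, $c$ and $C$ denote absolute positive constants that may change from line to line. In Sections 2 and 3 we write $L=\ln(\nu/K^2)$. The constants in (1.2) are chosen last, so we may assume that $L$ and $K/L$ are as large as we please and that $\xi\le1/4$. The standard probabilistic inequalities used below can be found in [14].

## 2. Construction of stable orderings

**1.** We halve the set of angles repeatedly, and need the probability that a random halving is balanced.

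### Lemma 1

There is an absolute constant $C_0\ge1$ such that the following holds for $D\ge1$ and $M\ge M_0(D)$. Let $q$ be a positive integer, $y=1/(q\sqrt M)$, and let $\Phi\subset(0,\pi)$ satisfy

$$|\#(\Phi\cap[0,x])-qMx/\pi|\le D\sqrt M,\qquad0\le x\le\pi. \tag{2.1}$$

Give its points independent random signs $\varepsilon_\varphi$. If $q\ge2$, then with probability at least $e^{-C_0q}$

$$\max_x\Bigl|\sum_{\varphi\le x}\varepsilon_\varphi\Bigr|\le C_0\sqrt M,\qquad\max_\theta\Bigl|\sum_\varphi\varepsilon_\varphi v_y(\theta,\varphi)\Bigr|\le C_0D\sqrt M. \tag{2.2}$$

If $q=1$, the expectation of the second maximum is at most $C_0D\sqrt M$.

*Proof.* Divide $[0,\pi]$ into $q$ arcs of length $d=\pi/q$. Each contains between $M/2$ and $2M$ points. For a given arc, let $\omega$ be the least number such that $|\sum_J\varepsilon_\varphi|\le\omega(M\,\#J)^{1/4}$ for every run $J$ of consecutive points in it.

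We have $\mathbf E\omega\le C$. Indeed, cut the points of the arc into dyadic groups of size $2^i$. By eighth moments, the largest modulus of a group sum has mean at most $CM^{1/8}2^{3i/8}$. A run $J$ is a union of at most two groups of each size $2^i\le\#J$, and summation over $i$ gives the bound.

Let $q\ge2$. Fix an integer $s$ of the same parity as $\#\Phi$, with $|s|\le\sqrt M$, and put $\sigma(x)=\sum_{\varphi\le x}\varepsilon_\varphi-sx/\pi$. Define the *state* at $x$ to be

$$M^{-1/2}\Bigl(\sigma(x),\ d^{-1}\int_0^x\sigma\Bigr).$$

Suppose that the state at the left end of an arc lies in $[-1,1]^2$. The state at its right end $x'$ is then a bounded vector plus $M^{-1/2}\sum\varepsilon_\varphi(1,(x'-\varphi)/d)$, the sum being over the arc. By (2.1) and the central limit theorem, for large $M$ this sum is close in law to a Gaussian vector with covariance $\left(\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right)$. Hence there are absolute $p>0$ and $\omega_0$ such that, with probability at least $p$, the state returns to $[-1,1]^2$ and $\omega\le\omega_0$. We require this on the first $q-2$ arcs.

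On the last two arcs we require $\sigma(\pi)=0$. This prescribes for their signs a sum of the correct parity and of modulus at most $2\sqrt M$, so it has probability at least $c/\sqrt M$. Given the signs on either one of the two arcs, it has probability at most $C/\sqrt M$. After increasing $\omega_0$, we may therefore also require $\omega\le\omega_0$ on both arcs.

The whole event has probability at least $cp^{q-2}/\sqrt M$. The events for different $s$ are disjoint, so their union has probability at least $e^{-Cq}$.

On this event the first inequality in (2.2) holds. Extend $\sigma$ to an odd $2\pi$-periodic function. Its primitive is bounded by $Cd\sqrt M$. By (2.1) and the relation $y/d=1/(\pi\sqrt M)$,

$$|\sigma(x)-\sigma(x')|\le CD\sqrt M\bigl((|x-x'|+y)/d\bigr)^{1/4},\qquad|x-x'|\le2d. \tag{2.3}$$

Since $v_y$ has mean zero in $\varphi$, integration by parts gives

$$\sum\varepsilon_\varphi v_y(\theta,\varphi)=\int_{-\pi}^\pi Q(x)\sigma(\theta-x)\,dx,\qquad Q(x)=\frac{\sin x}{2(\cosh y-\cos x)}.$$

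Here $Q$ is odd, $|Q|\le C/(|x|+y)$ and $|Q'|\le C/x^2$. The part $|x|\le d$ of the integral is at most $CD\sqrt M$ in modulus, by (2.3). The rest is at most $C\sqrt M$, by another integration by parts.

If $q=1$, take $s=\sum\varepsilon_\varphi$. Then (2.3) holds with an extra factor $\omega$, and the part $|x|\le d$ is the whole integral. ∎

**2.** Fix a small absolute constant $c_*$. Choose integers $H$, $r$ such that

$$M=n2^{-H}\in[(c_*K/L)^2,\ 2(c_*K/L)^2),\qquad\nu/2<2^rM\le\nu.$$

Then $r\le H$, $L\le r\le2L$ and $r\sqrt M\le3c_*K$. A dyadic interval of times of length $2^{h-H}$ is said to have *height* $h$. Put

$$m_h=2^hM,\qquad q^{(h)}=2^{\min(h,r)},\qquad M_h=m_h/q^{(h)},\qquad y_h=\sqrt{M_h}/m_h .$$

Given $\Phi_I$, its division between the two halves of $I$ is determined by independent signs. Going down from height $H$ to height $1$, we require each division to satisfy (2.2) with parameters $q^{(h)}$, $M_h$ and $D=3C_0$.

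By induction, every $\Phi_I$ of height $h$ then satisfies (2.1) with these parameters, and

$$\|\Phi_I\|_{y_h}\le3C_0D\sqrt{M_h}. \tag{2.4}$$

Both statements are clear for $h=H$. A sum over a half of $I$ equals half the sum over $I$, plus or minus half the signed sum. The induction step follows from $y_{h-1}>y_h$, $M_h\le2M_{h-1}$ and $(3+1)/\sqrt2<3$.

Within an interval $I$ of height $0$ the times are still independent and uniform. Symmetrization, Lévy's inequality and the case $q=1$ of Lemma 1 show that, with probability at least $1/2$, we have $\|\Phi_J\|_{y_0}\le C\sqrt M$ for all subintervals $J\subset I$. We require this too.

All the requirements hold with probability at least

$$2^{-n/M}\exp\Bigl(-C_0\sum_{h=1}^H\frac n{M_h}\Bigr)\ge e^{-Crn/M}\ge e^{-CnL^3/K^2}.$$

**3.** We verify (1.4) for these orderings. The factors of $T_{k,j}$ correspond to $\Phi_J$ for some interval $J$. With $z(y,\varphi)=v_y(0,\varphi)+y$, formula (1.1) becomes

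$$\ln\|T_{k,j}\|=\max_\theta\sum_{\Phi_J}v(\theta,\varphi)-\sum_{\Phi_J}z(\eta,\varphi).$$

Divide $J$ into *pieces*: the maximal dyadic intervals of nonnegative height in $J$, at most two of each height, and at most two parts of intervals of height $0$. For a piece $I$ of height $h$ we have $\#\Phi_I\le2m_h$ and $\|\Phi_I\|_{y_h}\le C\sqrt{M_h}$. Therefore

$$\sum_{\Phi_I}v\le\sum_{\Phi_I}(v_{y_h}+y_h)\le C\sqrt{M_h},\qquad\sum_{\Phi_I}z(\max(\eta,y_h),\varphi)\ge\eta\,\#\Phi_I-C\sqrt{M_h}.$$

It remains to estimate the sum of $z(y_h,\varphi)-z(\eta,\varphi)$ over the pieces with $y_h>\eta$. If $\nu<n$, then $y_r\le2\sqrt M/\nu\le\eta$, and we put $h^*=r$. If $\nu=n$, then $H=r$, and we put $h^*=r+1$, $y_{r+1}=0$. In both cases the difference is at most the sum of the positive increments $z(y_{g-1},\varphi)-z(y_g,\varphi)$ over $h<g\le h^*$.

For $g\le r$, the pieces of height less than $g$ lie in at most two dyadic intervals of height $g$. By (2.4), the sum of the $g$-th increment over each of these intervals is at most $C\sqrt M$. For $g=r+1$, its sum over all the angles is $\ln\cosh(ny_H)\le\sqrt M$. The total is thus at most $Cr\sqrt M$.

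The pieces of height at most $r$ contribute at most $Cr\sqrt M$ to $\sum\sqrt{M_h}$. Higher pieces occur only when $\nu=K/\sqrt\xi$ and $k-j\ge\nu/2$. They contribute at most $C\sqrt{M(k-j)/\nu}\le C\sqrt M(k-j)/\nu$. Consequently

$$\ln\|T_{k,j}\|\le Cr\sqrt M-(k-j)\bigl(\eta-C\sqrt{M\xi}/K\bigr),$$

which gives (1.4) when $c_*$ is small. Finally, (1.4) and (1.2) give $S\le2\nu e^{K/2}\le e^K$. The lower estimate in (1.3) is proved.

## 3. Upper estimate for the number of stable orderings

**1.** Call an ordering *good* if all $\|T_{k,j}\|\le e^K$. Write $\langle p,F\rangle=(2\pi)^{-1}\int_{-\pi}^\pi pF\,d\theta$, and put

$$U(t,\theta)=\sum_{t_j\le t}v(\theta,\varphi_j),\qquad \chi(t)=\sum_{t_j\le t}z(\eta,\varphi_j).$$

For a good ordering, $U(t',\theta)-U(t,\theta)\le K+\chi(t')-\chi(t)$ when $t\le t'$. Averaging over $\theta$ gives $\chi(t')-\chi(t)\ge-K$.

Divide $[0,1]$ into equal *windows*, whose common length is a power of $1/4$ lying in $(\nu/4n,\nu/n]$. On a window $(t',t'']$ we have

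$$U(t,\theta)-U(t',\theta)\le2K+\chi(t'')-\chi(t'). \tag{3.1}$$

Since $\chi(1)=\ln(2\cosh n\eta)$ and $\eta\le3\sqrt\xi$, the mean of the right side over the windows is at most $6K$.

Put $r=\lfloor L/2\rfloor$ and $M=(C_*K/L)^2$, where $C_*\ge3$ is an absolute constant to be chosen. Then $r\sqrt M\ge C_*K/3$. Divide each window repeatedly into quarters. Let $\mathcal I$ consist of the intervals of the first $r$ generations, the windows included, and denote the quarters of $I$ by $I_1,\dots,I_4$. We have

$$\sum_{\mathcal I}|I|=r,\qquad\sum_{\mathcal I}\#\Phi_I=rn,\qquad n|I|\ge K^2e^{0.3L}.$$

Let $\mathcal S(f)$ be the set of real trigonometric polynomials of modulus at most $1$ with frequencies $f\le|k|\le2f$. Put $[F]_f=\max_{s\in\mathcal S(f)}\langle s,F\rangle$.

Take $M'>0$, $0<\delta\le1/2$, signs $e_1,\dots,e_4$ with zero sum, and polynomials $s_I\in\mathcal S(f_I)$, where $f_I=n|I|/M'$. Define

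$$\Psi_I=1\ \text{ for a window},\qquad\Psi_{I_l}=\Psi_I(1+\delta e_ls_I).$$

Let $V_I(\theta)$ be any average of $U(\cdot,\theta)$ over the closure of $I$, with weights independent of $\theta$. The functions $\Psi_I$ are nonnegative, and $\Psi_I$ is the mean of the four $\Psi_{I_l}$. Also $\langle1,U(t,\cdot)\rangle=0$. Thus (3.1) bounds $\sum|I|\langle\Psi_I,V_I\rangle$ by $6K$ when the sum is over the quarters of the last generation. Telescoping, we obtain for every good ordering

$$\sum_{\mathcal I}|I|\Bigl\langle\Psi_I,\ \frac14\sum_l(1+\delta e_ls_I)V_{I_l}-V_I\Bigr\rangle\le6K. \tag{3.2}$$

Group the terms of $\Psi_I-1$ according to the most remote ancestor of $I$ that they involve. This gives $\Psi_I-1=\sum_{d\ge1}p_d$, where $|p_d|\le\delta(3/2)^{d-1}$. For $s\in\mathcal S(f_I)$, both $p_d$ and $p_ds$ have only frequencies $|k|\ge4^df_I/3$.

If $p$ has only frequencies $|k|\ge f$, then $|\langle p,v(\cdot,\varphi)\rangle|\le2\max|p|/f$. Indeed, continue $1/|k|$ by its tangents into $|k|<f$. By Pólya's criterion the result is the Fourier transform of a positive measure of mass $2/f$. It follows that

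$$|\langle\Psi_I-1,v(\cdot,\varphi)\rangle|+|\langle(\Psi_I-1)s,v(\cdot,\varphi)\rangle|\le C\delta/f_I. \tag{3.3}$$

**2.** We first use (3.2) to show that the sets $\Phi_I$ of a good ordering are well spread. Let $V_I$ be the uniform average over $I$, and let $e=(-1,-1,1,1)$. The second argument of the scalar product in (3.2) is then $\delta s_IH_I$, where

$$H_I=\sum_{t_j\in I}w_j\,v(\cdot,\varphi_j),\qquad w_j=\operatorname{dist}(t_j,\partial I)/|I|\le1/2.$$

Choose $s_I$ to maximize $\langle s_I,H_I\rangle$. By (3.3), $\delta\sum|I|[H_I]_{f_I}\le6K+C\delta^2rM'$. Taking $\delta=(K/rM')^{1/2}$, we find

$$\sum_{\mathcal I}|I|\,[H_I]_{n|I|/M'}\le C(KrM')^{1/2},\qquad M'\ge4K/r. \tag{3.4}$$

From now on $f_I=n|I|/M$; these numbers are large. Fix a smooth nonzero function $\psi$ supported in $[1,2]$, with $0\le\psi\le1$, and put

$$\kappa_I(\theta,\varphi)=-2\sum_{k\ge1}\psi(k/f_I)\frac{\cos k\theta\cos k\varphi}k.$$

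Let $\bar\kappa_I(\theta)$ be the mean of $\kappa_I^2$ over $\varphi$. By Parseval's identity, $\bar\kappa_I\le C/f_I$ and $\langle1,\bar\kappa_I\rangle\ge c/f_I$. Hence $\langle1,\bar\kappa_I^{1/2}\rangle\ge cf_I^{-1/2}$. Put

$$R_I=\Bigl\langle1,\Bigl|\sum_{t_j\in I}w_j\bigl(\kappa_I^2(\cdot,\varphi_j)-\bar\kappa_I\bigr)\Bigr|\Bigr\rangle.$$

By duality, $R_I=\sum w_j(p(\varphi_j)-\langle1,p\rangle)$, where $p(\varphi)=\langle b,\kappa_I^2(\cdot,\varphi)\rangle$ for some function $b$ with $|b|\le1$. This $p$ is an even trigonometric polynomial of degree at most $4f_I$, and $|p|\le C/f_I$.

A smooth partition of unity splits $p-\langle1,p\rangle$ into parts with frequencies in $[f,2f]$, where $f=4f_I2^{-i/2}$, $i\ge0$. Smooth compactly supported multipliers are bounded in the uniform norm, uniformly under dilation. So the $i$-th part equals $\langle s,v(\cdot,\varphi)\rangle$ for some $s\in C2^{-i/2}\mathcal S(f)$. Applying (3.4) with $M'=2^{i/2}M/4$ and summing over $i$, we get

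$$\sum|I|R_I\le C(KrM)^{1/2}\le CrM^{3/4}.$$

Let $w_I=\sum_{t_j\in I}w_j$; its mean is $n|I|/4$. Let $\mathcal R$ be the event that the intervals of $\mathcal I$ with $w_I\ge n|I|/8$ have total length at least $r/2$. The inequalities of Chebyshev and Markov give $\mathbf P(\mathcal R)\ge1/2$. This event depends only on the unordered set of times, so it is independent of the ordering. For a good ordering, on $\mathcal R$,

$$\sum_{\mathcal I}|I|\Bigl\langle1,\Bigl(\sum_{\Phi_I}\kappa_I^2\Bigr)^{1/2}\Bigr\rangle\ge\sum_{\mathcal I}|I|\bigl(c\sqrt{w_I/f_I}-\sqrt{R_I}\bigr)\ge cr\sqrt M-CrM^{3/8}\ge cr\sqrt M. \tag{3.5}$$

**3.** We now use (3.2) a second time. Take $M'=M$, $e=(-1,1,1,-1)$, and let $V_I$ be the half-sum of the values of $U$ at the ends of $I$.

For $t_j\in I$, let $d_j$ be the number of the quarter containing $t_j$. Put $\varepsilon_j=1$ if $d_j\le2$, and $\varepsilon_j=-1$ otherwise. Put $F_I=\sum\varepsilon_jv(\cdot,\varphi_j)$. The contribution of $\varphi_j$ to $V_{I_l}-V_I$ is $\frac12\operatorname{sign}(l-d_j)\,v(\cdot,\varphi_j)$. Choose each $s_I$, generation by generation, to maximize $\langle\Psi_Is_I,F_I\rangle$. Then (3.2) reads $\sum|I|G_I\le6K$, where

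$$G_I=\sum_{t_j\in I}\frac{5-2d_j}8\langle\Psi_I-1,v(\cdot,\varphi_j)\rangle+\frac\delta8\max_{s\in\mathcal S(f_I)}\langle\Psi_Is,F_I\rangle.$$

Condition on the divisions made in the earlier generations, and let $\bar G_I$ be the conditional mean of $G_I$. The set $\Phi_I$ and the function $\Psi_I$ are now fixed, while the $d_j$ are independent and uniform. By (3.3), changing one $d_j$ changes $G_I$ by at most $C/f_I$. Since $\sum|I|^2\#\Phi_I/f_I^2=rM^2/n$ identically, the martingale inequality for bounded differences gives

$$\mathbf P\Bigl(\sum|I|(G_I-\bar G_I)\le-x\Bigr)\le\exp\Bigl(-\frac{cnx^2}{rM^2}\Bigr). \tag{3.6}$$

The first sum in $G_I$ has conditional mean zero. For the second term, the boundedness of the multiplier $\psi(|k|/f_I)$ and Khintchine's inequality give, conditionally,

$$\mathbf E[F_I]_{f_I}\ge c\Bigl\langle1,\Bigl(\sum_{\Phi_I}\kappa_I^2\Bigr)^{1/2}\Bigr\rangle.$$

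The part of $F_I$ with frequencies at least $f$ has mean square norm at most $C\,\#\Phi_I/f$. Applying this to each $p_ds$, we obtain

$$\mathbf E\max_s|\langle(\Psi_I-1)s,F_I\rangle|\le C\delta(\#\Phi_I/f_I)^{1/2}.$$

Moreover, $\sum|I|(\#\Phi_I/f_I)^{1/2}\le r\sqrt M$ by the Cauchy inequality. Fix $\delta$ to be a sufficiently small absolute constant. By (3.5), for a good ordering we have on $\mathcal R$

$$\sum|I|\bar G_I\ge c_1r\sqrt M,$$

where $c_1$ is absolute and does not depend on $C_*$.

Choose $C_*\ge36/c_1$, so that $6K\le c_1r\sqrt M/2$. The event in (3.6) then occurs with $x=c_1r\sqrt M/2$. Hence the proportion of good orderings is at most $2e^{-crn/M}\le e^{-cnL^3/K^2}$. Theorem 1 is proved.

## 4. The number of exact orderings

**1.** We begin with the Gaussian problem.

### Lemma 2

The limit $\Lambda$ exists and $0<\Lambda<\infty$. If $\Delta_T=\{|a|+a'\le T,\ a'\ge0\}$ and $0\le\delta_T\to0$, then

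$$\ln\mathbf P(\Omega\le\delta_T\text{ on }\Delta_T)\sim-\Lambda T^2.$$

*Proof.* By Slepian's inequality, the probability that $\Omega\le0$ on a union is at least the product of the probabilities for its parts. Covering large squares by smaller ones shows that the limit exists and is finite.

For $m$ points forming a square in $4\mathbb Z^2$, the covariance matrix has norm at most $\coth^21$ and determinant at least $(1-e^{-4})^{2m}$. Bounding the Gaussian density shows that all $m$ values are negative with probability at most $0.7^m$. Thus $\Lambda>0$.

Place $\Delta_T$ in a square of side $2T$, and cover both it and its complement by squares of side $\sqrt T$. This gives the lower estimate $\exp(-(\Lambda+o(1))\cdot\text{area})$ for each of the two sets. Comparison with the whole square gives the upper estimate. Finally, the constant $1$ has Cameron–Martin norm $1+T/2$ on that square. By Hölder's inequality, the shift by $\delta_T$ changes the logarithm of the probability by $o(T^2)$. ∎

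**2.** In this section the angles are used in *decreasing* order of their times. Put

$$g(\theta,\varphi)=\ln\frac{|\cos\theta-\cos\varphi|}{1-\cos\varphi},\qquad X(t,\theta)=\sum_{t_j\le t}g(\theta,\varphi_j).$$

The ordering is exact precisely when $X\le0$ for all $t$ and all $\theta\in[0,\pi]$. Write

$$\ell=\ln n,\quad R=\ell^{20},\quad\bar t=\min(t,1-t),\quad N=n\bar t\theta,\quad\mathcal A=\{(t,\theta):N\ge R^3\}.$$

Let $W(t,d\varphi)$ be Gaussian noise, white in $\varphi$, with covariance $(n/\pi)(\min(t,t')-tt')\,d\varphi$. Its integrals $W_j(t)$ over the cells $[(j-1)\pi/n,j\pi/n]$ are independent Brownian bridges. Put $Z(t,\theta)=\int_0^\pi g(\theta,\varphi)W(t,d\varphi)$. The Fourier series of $g$ gives

$$\int_0^\pi g(\theta,\varphi)g(\theta',\varphi)\,d\varphi=2\pi\sum_{k\ge1}\frac{(1-\cos k\theta)(1-\cos k\theta')}{k^2}=\pi^2\min(\theta,\theta').$$

Thus $Z$, divided by its standard deviation, is $\Omega$ in the coordinates $\ln(t/(1-t))$, $\ln(\pi/\theta)$. In these coordinates $\mathcal A$ lies between two triangles $\Delta_T$ with $T\sim\ell$. By Lemma 2,

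$$\mathbf P\bigl(Z\le\delta_n\sqrt N\text{ on }\mathcal A\bigr)=e^{-(\Lambda+o(1))\ell^2}\qquad\text{if }0\le\delta_n\to0. \tag{4.1}$$

We smooth the kernel by putting $g_j=g(\theta+iy,\varphi_j)\ge g(\theta,\varphi_j)$. Here $1/n\le y\le1/(nt)$, and $b=\ln(\theta/y)$ is assumed to exceed a large absolute constant. The number $e^{2g_j}$ is a convex quadratic in $1/(1-\cos\varphi_j)$ with constant term $1$. Hence $g_j$ first decreases and then increases with $j$, and changes sign at most once, from plus to minus. Directly from the definition,

$$|g_j|\le C\ell;\qquad|g_j|\le Cb\ \text{ if }\varphi_j\ge y/2;\qquad|g_j|\le C\theta^2/\varphi_j^2\ \text{ if }\varphi_j\ge4\theta. \tag{4.2}$$

We also have

$$\operatorname{Var}\Bigl(\sum W_j(t)g_j-Z\Bigr)\le C\ell^2. \tag{4.3}$$

Indeed, by the Fourier series the shift by $iy$ contributes at most $C\bar tny\le C$. Replacing the kernel by a constant on each cell contributes at most $C\ell^2$, since its variation outside the first cell is at most $C\ell$ and its singularity at $\varphi=0$ is logarithmic.

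The partial sums $G_i=g_1+\dots+g_i$ are unimodal, and $G_n=\ln|\cos n(\theta+iy)|\in[0,ny]$. Therefore

$$G_i\ge0\ \text{ for all }i,\qquad G_i\ge c\,i\ln(\theta/\varphi_i)\ \text{ if }\varphi_i\le0.9\theta. \tag{4.4}$$

For $\varphi_i\le\theta/4$ the second inequality holds term by term. For the last $i$ with $\varphi_i\le0.9\theta$ it holds because $G_i\ge-\sum_{j>i}g_j$, all these $g_j$ are negative, and $g_j\le-1$ when $0.9\theta<\varphi_j\le\theta$. Unimodality covers the intermediate values of $i$.

We use two standard facts.

(a) By the Komlós–Major–Tusnády theorem [15, Theorem 4], [16], independent uniform variables $U_j$ can be coupled with the bridges so that

$$\mathbf P\Bigl(\max_{i\le n}\sup_t\Bigl|\sum_{j\le i}\bigl(\mathbf 1_{U_j\le t}-t-W_j(t)\bigr)\Bigr|>(C\ell+x)\ell\Bigr)\le Ce^{-cx}.$$

We take $x=\ell^3$.

(b) On $\{N\ge1\}$ the Gaussian fields below are Hölder continuous in mean square, with exponent $1/2$ and constant $n^C$. By the inequalities of Dudley and Borell, such a field with variance at most $C\ell^{-16}$ on a set has modulus at most $\ell^{-5}$ there, outside an event of probability $e^{-c\ell^4}$.

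**3.** *The upper estimate.* Take $y=1/n$ and $U_j=t_j$. If $X\le0$, the maximum principle gives $\sum_{t_j\le t}g_j\le ny=1$. Since $G_n\ge0$, it follows that $\sum(\mathbf 1_{t_j\le t}-t)g_j\le1$.

By (a) and summation by parts, $\sum W_j(t)g_j\le C\ell^5$. By (4.3) and (b), $Z\le\ell^{-1}\sqrt N$ on $\mathcal A$. These conclusions hold outside an event of probability $Ce^{-c\ell^3}$, so (4.1) gives the upper estimate in Theorem 2.

**4.** For the lower estimate we must also control small $N$, where there is no Gaussian approximation.

### Lemma 3

Let $t_j$ be independent, not necessarily uniform. Suppose that, for every $T$, the probability that $t_j$ is separated from an independent copy by some $t$ with $\bar t\le T$ is at most $4T$. Put $\zeta_j(t)=c_j(\mathbf 1_{t_j\le t}-\mathbf P(t_j\le t))$, where $|c_j|\le1$. With probability $1-o(1)$, uniformly in the laws, we have for all admissible $t,\theta,y$

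$$\Bigl|\sum_{\varphi_j\ge y/2}\zeta_j(t)g_j\Bigr|\le C\ln(\ell+N)\,(\sqrt N+b).$$

*Proof.* Take powers of two $T\in[1/n,1/2]$ and $\lambda\ge1/T$, and an integer $p\ge1$. Put $\mu=T\lambda$. Let $\Sigma$ be the supremum of $|\sum_J\zeta_j(t)|$ over $\bar t\le T$ and over intervals of indices $J\subset((p-1)\lambda,(p+1)\lambda]$.

Symmetrize with independent copies and random signs. Let $m$ be the number of indices in this range for which separation occurs. It is a sum of independent indicators, with mean at most $8\mu$. Given the times, there are at most $C(m+1)^3$ different signed sums, each with at most $m$ terms. Hence

$$\mathbf Ee^{\Sigma/\sqrt\mu}\le C\,\mathbf E(m+1)^3e^{m/2\mu}\le C\mu^3.$$

By a union bound, with probability $1-o(1)$ we have $\Sigma\le10\sqrt\mu\ln(\ell\mu p)$ for all $T,\lambda,p$. Consequently, for all $t$ and all intervals $J\subset[1,i]$,

$$\Bigl|\sum_J\zeta_j(t)\Bigr|\le C\ln(\ell+\bar ti)\bigl(\sqrt{\bar t\,\#J}+1\bigr).$$

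For $x>0$, each of the sets $\{j:\varphi_j\ge y/2,\ \pm g_j>x\}$ is an interval. It lies in $[1,Cn\theta(1+x^{-1/2})]$, has at most $Cn\theta x^{-1/2}e^{-x/3}+1$ elements, and is empty for $x>Cb$. Apply the last inequality to these sets and integrate over $x$. ∎

**5.** We now bias the times so as to give $X$ a negative mean. Fix $0<\delta<1$ and put $k=\lceil4\ell^{1/2}\rceil$.

We use $\varphi_1,\dots,\varphi_k$ first, in this order, and formally give them the time $1$. A random ordering begins in this way with probability at least $n^{-k}=e^{-o(\ell^2)}$.

These steps do not spoil exactness. We have $e^{g(\theta,\varphi)}=|1-\sin^2(\theta/2)/\sin^2(\varphi/2)|$. If $g(\theta,\varphi_i)\le0$, then $g(\theta,\varphi_j)\le0$ for all $j>i$. Otherwise, deleting the $i$-th term decreases $\sum_{j\ge i}g(\theta,\varphi_j)$. The full sum is $\ln|\cos n\theta|\le0$, so by induction all these sums are nonpositive. It remains to estimate the probability of the event $\mathcal E=\{X\le0\text{ for }t<1\}$.

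Let $\psi_j$ be the largest integer power of $1.01$ not exceeding $n\varphi_j$. Introduce the concave function

$$h(x)=\min\{x,\ \ell^{1/4}\sqrt x,\ \delta\sqrt x+\ell^{1/4}R^{3/2}\}.$$

Under a new law $\tilde{\mathbf P}$, let the times $t_j$, $j>k$, be independent with distribution functions

$$F_j(t)=t-w_j(t),\qquad w_j(t)=h(\bar t\psi_j)/\psi_j.$$

Their densities are $1\mp h'(\bar t\psi_j)$ on the two halves of $[0,1]$, so $\tilde{\mathbf P}(\bar t_j\le T)=2T$. Also

$$\sum_j\int_0^1h'(\bar t\psi_j)^2dt\le C\ell(\ell^{1/2}\ln\ell+\delta^2\ell).$$

By Hölder's inequality, for each fixed $p>1$,

$$\tilde{\mathbf P}(\mathcal E)\le\mathbf P(\mathcal E)^{1-1/p}\exp\bigl((C_p\delta^2+o(1))\ell^2\bigr).$$

We shall let $\delta\to0$ and then $p\to\infty$. It is therefore enough to prove that

$$\tilde{\mathbf P}(\mathcal E)\ge e^{-(\Lambda+o(1))\ell^2}. \tag{4.5}$$

Suppose that $\theta\le1.4\varphi_{k+1}$, or that $t\le1/2$ and $N\le1.4\ell^{1/2}$. Then every $j$ with $t_j\le t$ has $\theta\le1.4\varphi_j$, so $g(\theta,\varphi_j)\le0$ and $X\le0$. Let $\mathcal B$ be the set of the remaining points with $t<1$ outside $\mathcal A$. On $\mathcal A\cup\mathcal B$ take $y=1/(nt)$ and put $X^+=\sum_{t_j\le t}g_j\ge X$.

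Set $w_j(t)=t$ for $j\le k$. Then $w_j$ does not increase with $j$, and

$$\tilde{\mathbf E}X^+=tG_n-w_nG_n-\sum_{i<n}(w_i-w_{i+1})G_i,\qquad tG_n\le1.$$

By (4.4), all the subtracted terms are nonnegative. We estimate two groups of them.

If $N\ge1.4\ell^{1/2}$, consider the indices with $0.75\theta\le\varphi_i\le0.9\theta$. For these, $G_i\ge cn\theta$ and $\bar t\psi_i\ge\ell^{1/2}$. Since $h(x)/\sqrt x$ does not increase for $x\ge\ell^{1/2}$, the value $w_i$ drops by at least $ch(N)/(n\theta)$ across this range. These terms therefore total at least $ch(N)$.

If $t>1/2$, then $w_k-w_{k+1}\ge1/4$. The term $i=k$ is at least $ck\ln(\theta/\varphi_k)\ge c\ell^{1/2}(1+b/\ln\ell)$.

When $t\le1/2$ we have $b=\ln N$. Combining these estimates, for large $n$ we obtain

$$\tilde{\mathbf E}X^+\le-c\delta\sqrt N\ \text{ on }\mathcal A,\qquad\tilde{\mathbf E}X^+\le-\frac{c\,\ell^{1/4}}{\ln\ell}(\sqrt N+b)\ \text{ on }\mathcal B. \tag{4.6}$$

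**6.** To control the fluctuations, we generate the times in two stages. Put $a_j=R/\psi_j$ if $\psi_j\ge4R$, and $a_j=1/2$ otherwise. When $a_j<1/2$, first draw $t_j'$ from the law of $t_j$ conditioned on $\bar t_j\ge a_j$, and denote its distribution function by $F_j'$. Then, with probability $2a_j$, replace it by an independent draw conditioned on $\bar t_j<a_j$. When $a_j=1/2$, the time is drawn entirely at the second stage.

Thus $X^+=\tilde{\mathbf E}X^++X'+X''$, where

$$X'=\sum_j(1-2a_j)\bigl(\mathbf 1_{t_j'\le t}-F_j'(t)\bigr)g_j,$$

and $X''$ is $X^+$ minus its conditional mean given the first stage.

Lemma 3 applies to $X'$. It also applies to $X''$ conditionally on the first stage. Indeed, if $a_j\le T$, separation requires a replacement; if $a_j>T$, it requires a replacement with $\bar t_j\le T$. In both sums the terms with $\varphi_j<y/2$ vanish.

With probability $1-o(1)$ there are at most $CR\ell$ replacements, and then $|X''|\le CR\ell^2$. Hence, for any outcome of the first stage, with conditional probability $1-o(1)$

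$$|X''|\le\ell^{-1}\sqrt N\ \text{ on }\mathcal A,\qquad|X''|\le C\ln\ell\,(\sqrt N+b)\ \text{ on }\mathcal B. \tag{4.7}$$

Represent $t_j'$ as $(F_j')^{-1}(U_j)$, and put

$$Y=\sum_j(1-2a_j)W_j(F_j'(t))g_j.$$

The indices form $O(\ell)$ blocks on which $a_j$ and $F_j'$ are constant. Only indices with $\varphi_j/\theta\ge R/N$ contribute. Applying (a), (4.2) and summation by parts in each block, we find, outside an event of probability $Ce^{-c\ell^3}$,

$$|X'-Y|\le C\ell^6\min\{1,(N/R)^2\}\le C\ell^{-4}\sqrt N. \tag{4.8}$$

For $a_j<1/2$ we have $|F_j'(t)-t|\le C(a_j+\ell^{1/4}\sqrt{\bar t/\psi_j})$. Together with (4.2) and (4.3), this gives

$$\operatorname{Var}(Y-Z)\le C\ell^3(R+\sqrt N)\le C\ell^{-17}N\qquad\text{for }N\ge R^2. \tag{4.9}$$

Consider the fields $Z/\sqrt N$ on $\mathcal A$ and $Y/(\sqrt N+b)$ on $\mathcal B$. We claim that all their cross-covariances are at least $-C\ell^{-8}$. Let $N$ be the value at the point of $\mathcal B$.

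If $N\ge R^2$, the claim follows from (4.9), since $Z$ has nonnegative covariances. If $N<R^2$, use $\min(F_j',1-F_j')\le2\bar t$ and the fact that the mean of $|g|$ over any cell is at most $C\ell$. The covariance before normalization is then at most $C\bar t\,\ell\sum|g_j|\le C\ell^2N$ in modulus. After normalization it is at most $C\ell^2R^{-1/2}=C\ell^{-8}$.

Add to both fields the same variable $\ell^{-3}\Xi$, where $\Xi$ is an independent standard normal. The cross-covariances become nonnegative. By Slepian's inequality, the probability that the first field is at most $\ell^{-1}$ and the second at most $C\ln\ell$ is at least the product of the separate probabilities.

The first factor is $e^{-(\Lambda+o(1))\ell^2}$ by (4.1). The second is $1-o(1)$ by (4.8) and Lemma 3 applied to $X'$. Now discard the event $|\Xi|>\ell^2$ and the exceptional events of (4.8) and of (b) applied to (4.9). Their total probability is at most $Ce^{-c\ell^3}$. We conclude that, with probability at least $e^{-(\Lambda+o(1))\ell^2}$,

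$$X'\le C\ell^{-1}\sqrt N\ \text{ on }\mathcal A,\qquad X'\le C\ln\ell\,(\sqrt N+b)\ \text{ on }\mathcal B.$$

This event depends only on the first stage. Combining it with (4.7) and (4.6), we obtain $X\le X^+\le0$ on $\mathcal A\cup\mathcal B$. This proves (4.5), and with it Theorem 2.
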